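# PROMPT-REACHABLE STATE AND A SHARP MEMORY LAW IN AUTOREGRESSIVE TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much must be remembered about a prompt in order to continue a given Transformer's computation? Existing finite-precision lower bounds choose the weights, or choose cache entries and queries that no text need produce. We answer the question for typical fixed weights, with token strings as the only inputs and no internal interventions. For a pre-normalized decoder with at least two layers and head width $r$, reproducing one log-probability ratio to $b$ bits after long prompts takes $\Theta(b^{r+1}/(\log b)^r)$ bits of state. Taylor moments of the cache attain this bound for all weights. The lower bound applies to arbitrary randomized encoders and holds with probability arbitrarily close to one under every weight distribution with a density. For almost every weight vector, it holds at all large $b$ simultaneously after division by $(\log\log b)^r$. Text alone therefore forces as much state, up to constants, as bounded internal interventions do. In contexts of length $n$, a precision of $n^{1/(r+1)+o(1)}$ bits already forces $n^{1-2/(r+1)-o(1)}$ bits of state. Both lower bounds transfer the hardness of one explicit decoder to almost all decoders.

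## 1 INTRODUCTION

A state abstraction of a language model should keep what later predictions depend on. Anonymous (2027) construct such a state from the weights of a pre-normalized Transformer and prove that its dimension is minimal. Their lower bound has three qualifications: cache entries range over an open set, the observer may intervene inside the network, and accuracy is exact or first-order local. They point out that the bound does not transfer to native generation or to states reached by prompts. The distinction is real, since activation edits almost surely leave the prompt-reachable set (Mishra et al., 2026). We ask how large the state must be when all three qualifications are dropped.

Several lines of work bound the memory of attention. Haris & Onak (2025) prove worst-case space lower bounds. Chen et al. (2026) obtain nearly tight streaming bounds when the key dimension is polylogarithmic in the context length. He & Yu (2026) bound continuous widths of a single head under appended entries. These arguments select keys, values, and queries freely. Separations from recurrent models use token inputs but select the weights (Jelassi et al., 2024). Nikolaou et al. (2025) treat token inputs and almost all weights, and show that distinct prompts have distinct hidden states. Their theorem gives no margin, so it does not bound memory at a prescribed precision. We know of no earlier matching bounds for typical fixed weights, token inputs, and finite precision.

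The difficulty is that a prompt offers finitely many choices per position, each of which disturbs every layer. A continuation then reads all caches at once through the whole network. We avoid inverting this computation. We build one two-layer decoder in which text writes and reads many independent numbers, and certify this by a Jacobian determinant. The determinant is holomorphic in the weights on a domain independent of the context length. It therefore cannot be much smaller at typical weights than at the constructed ones.

Our central result is the memory law of Theorem 6. Its lower bound rests on a high-dimensional cube of outputs that prompts can reach approximately (Theorem 5). It also gives the minimum dimension of a stable state and shows that behavior determines head width (Corollary 7). A second transfer argument covers short contexts (Theorem 8).

Several ingredients are borrowed. The upper bound is the Taylor method of Greengard & Strain (1991), applied to attention by Alman & Song (2023) and Chen et al. (2026), in the recurrent form of Katharopoulos et al. (2020). The rate is familiar from the metric entropy of entire functions (Kolmogorov & Tikhomirov, 1959). Nikolaou et al. (2025) use one witness and analyticity qualitatively. Our quantitative version uses an estimate of Cartan (1928), in the spirit of Herman (1983). Theorem 8 adapts the random self-reduction of Lipton (1991). The new content is the lower bounds.

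## 2 MODEL, STATE DOMAIN, AND OBSERVATIONS

### 2.1 Decoder and weights

Fix a causal decoder with vocabulary $\mathcal V$, depth $L$, and residual width $d$. Each normalization has the form

$$\mathsf N(x)=\frac{\Gamma Px}{\sqrt{\|Px\|_2^2/d+\epsilon}}+\beta,\qquad \epsilon>0,$$

where $P$ is the identity or the centering projection. Queries, keys, and values have width $r$, and heads may share a cache. Position $t$ multiplies its query and key by a fixed orthogonal matrix $R_t$, which may depend on the layer. This covers rotary encodings with any frequencies, and the absence of positional encoding. With score scaling absorbed into the query, a head returns $N(q)/Z(q)$, where

$$Z(q)=\sum_i e^{q^{\mathsf T}\kappa_i},\qquad N(q)=\sum_i e^{q^{\mathsf T}\kappa_i}v_i .$$

The sums include all earlier entries and the current one. Feed-forward branches use affine maps, a fixed real-analytic activation, and optional coordinatewise products. GELU and SwiGLU qualify. Blocks may be sequential or parallel.

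The vector $\theta$ lists the embeddings and all weight matrices. Biases, offsets, and gains may belong to $\theta$ or be fixed at zero, zero, and one. The unembedding may be free or tied.

### 2.2 Prompts, continuations, and state size

Fix any two distinct tokens $\bullet$ and $\circ$. For a text $\mathbf s$, let $y_\theta(\mathbf s)=\ln(\pi_\bullet/\pi_\circ)$ be their next-token log ratio. We write $\log$ for the base-two logarithm.

A $B$-bit scheme encodes each prompt $\mathbf s$ in $B$ bits. Its reader receives the code, the length of $\mathbf s$, and a nonempty continuation $\mathbf w$. Encoder and reader know $\theta$, share random coins, and have unlimited computation. Let $\mathsf B_\theta(n,b)$ be the least $B$ for which the reader's answer $\widehat y$ can satisfy

$$\Pr\big[\,|\widehat y-y_\theta(\mathbf{sw})|\le 2^{-b}\,\big]\ge \tfrac23\qquad\text{whenever }|\mathbf{sw}|\le n .$$

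This quantity is nondecreasing in $n$ and $b$. Cache eviction, merging, quantization, recomputation from stored tokens, and distillation into a recurrent model all give schemes.

Throughout, $\mathcal W$ is any sufficiently large closed ball about zero in weight space. Unless stated otherwise, positive constants $c,C$ depend only on $\mathcal W$ and the architecture, and may change between occurrences.

## 3 AN EXECUTABLE STATE OF FINITE SIZE

For each cache, retain the moments

$$S_\alpha=\sum_i\kappa_i^\alpha\,(1,v_i),\qquad \alpha\in\mathcal A_K=\{\alpha\in\mathbb Z_{\ge0}^r:|\alpha|\le K\}. \tag{1}$$

There are $m=\binom{K+r}{r}$ indices, and insertion updates each moment by addition.

**Theorem 1 (Moment state).** *For every $\theta\in\mathcal W$, $b\ge2$, and $n$,*

$$\mathsf B_\theta(n,b)\le C\,b^{r+1}/(\log b)^r .$$

*The scheme is deterministic, has $O((b/\log b)^r)$ coordinates, and reproduces every logit. It remains accurate when the continuation uses bounded gates, residual translations and resets, replaced queries and appended entries, or suppressed cache writes. With $O(b+\log n)$ bits per coordinate, it can be updated token by token.*

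*Proof sketch.* Normalization bounds all scores, so Taylor degree $O(b/\log b)$ suffices. Attention averages its inputs, so errors grow with depth but not with length. Appendix A gives the details. □

## 4 WRITING INTO THE CACHE WITH TEXT

**Assumption 2 (Architecture size).** $L\ge2$, $\operatorname{rank}P\ge r+1$, and $|\mathcal V|\ge2r+2$.

We assume this from now on. The Llama and Pythia architectures satisfy it.

### 4.1 Mixed texts

To differentiate with respect to a prompt, we relax it. A *mixed text* $\mathbf p=(p_1,\dots,p_T)$ is a sequence of probability vectors on $\mathcal V$. It carries a residual $x_{t,a}$ for every position $t$ and token $a$, initialized by the embedding of $a$. Attention at $(t,a)$ reads its own entry with mass one, and each entry $(t',a')$ with $t'<t$ with mass $p_{t'}(a')$. Masses multiply the corresponding terms of $Z$ and $N$. All other operations are unchanged.

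When $p_T$ is a point mass at $a$, we read $y_\theta(\mathbf p)$ from $x_{T,a}$. Point masses at all positions give the ordinary computation.

**Lemma 3 (Uniform analyticity and rounding).** *There are $\rho\in(0,\frac14)$ and $C$, independent of $T$, with the following properties.*

*(a) For a fixed last token, $y$ extends holomorphically, with $|y|\le C$, to all complex $(\theta,\mathbf p)$ such that $\|\theta-\theta^0\|_2<\rho$ and $\max_t\|p_t-p_t^0\|_\infty<\rho$ for some $\theta^0\in\mathcal W$ and mixed text $\mathbf p^0$.*

*(b) If $\theta\in\mathcal W$ and tokens $a_t\sim p_t$ are drawn independently, then $\mathbb E|y_\theta(a_1\cdots a_T)-y_\theta(\mathbf p)|\le C/\sqrt T$.*

Appendix B proves both parts. Mixed texts appear only inside proofs, and part (b) converts them back to token strings.

### 4.2 One hard decoder

For $K\ge2$, put $m=\binom{K+r}{r}$ and $n_K=2m(2K+1)$.

**Proposition 4 (Hard decoder).** *Let $n\ge n_K$. There are mixed prompts $\mathbf p(u)$ of length $n$, for $u\in[-\frac12,\frac12]^m$, and continuations $\mathbf w_1,\dots,\mathbf w_m$ of length at most $n$, with the following properties.*

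*Each position of $\mathbf p(u)$ either holds a fixed token or divides its mass between $\bullet$ and $\circ$ as $\frac12\pm u_j$, for one $j$. At some interior point $\theta_*$ of $\mathcal W$, the map $Y_\theta(u)=(y_\theta(\mathbf p(u)\mathbf w_i))_{i\le m}$ satisfies*

$$Y_{\theta_*}(u)_i=\phi_i\big((Au)_i\big),\qquad \phi_i'\ge K^{-C},\qquad |A_{ij}|\le C,\qquad |\det A|\ge K^{-CmK}. \tag{2}$$

*Proof sketch.* The first layer maintains $r$ counters, which the second uses as keys and queries. The prompt visits $m$ counter values and deposits one number at each. A continuation sets the counters to form a query. The lowest-order coefficient of $\det A$ in a scale parameter is a product of two polynomial interpolation determinants. Appendix D bounds both. □

### 4.3 Transfer to typical weights

**Theorem 5 (A cube of reachable outputs).** *Let $K\ge2$, $n\ge n_K$, and $\tau\ge1$. The following holds for all $\theta\in\mathcal W$ outside a set of relative volume at most $Ce^{-c\tau}$.*

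*There are $k\ge m/2$ continuations $\mathbf w_1,\dots,\mathbf w_k$ of length at most $n$, and an axis-parallel cube in $\mathbb R^k$ of side $K^{-C\tau K}$, such that every point $\eta$ of the cube has a prompt $\mathbf s\in\mathcal V^n$ with*

$$\max_{i\le k}|y_\theta(\mathbf{sw}_i)-\eta_i|\le Cm/\sqrt n .$$

*Proof sketch.* Restrict $\det D_uY_\theta(0)$ to segments starting at $\theta_*$. Cartan's estimate preserves its lower bound at most points, up to a factor $\tau$ in the exponent. A large determinant has a minor of at least half its order with a controlled inverse. The inverse function theorem gives the cube, and Lemma 3(b) gives the prompts (Appendix E). □

A typical Transformer thus acts as a random-access memory. A long prompt can store order $K^r$ numbers, and a fixed continuation retrieves each one.

## 5 MINIMAL STATE

### 5.1 The memory law

**Theorem 6 (Minimum state on text).** *Put $\bar b=\min\{b,\log n\}$.*

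*(a) Draw $\theta$ from any distribution with a density, and let $\delta>0$. There are $c,C>0$, depending on this distribution, $\delta$, and the architecture, such that for each $(n,b)$ with $\bar b$ sufficiently large, with probability at least $1-\delta$,*

$$c\,\frac{\bar b^{\,r+1}}{(\log\bar b)^r}\ \le\ \mathsf B_\theta(n,b)\ \le\ C\,\frac{b^{r+1}}{(\log b)^r}. \tag{3}$$

*(b) For Lebesgue-almost every $\theta$, there is $c_\theta>0$ such that, for all $(n,b)$ with $\bar b$ sufficiently large,*

$$\mathsf B_\theta(n,b)\ge c_\theta\,\frac{\bar b^{\,r+1}}{(\log\bar b\,\log\log\bar b)^r}.$$

*Proof sketch.* Take $K$ of order $\bar b/(\tau\log\bar b)$. A grid in the cube of Theorem 5 has order $K^r$ independent coordinates, each carrying order $\bar b$ bits. Fano's inequality forces the state to hold a constant fraction of these bits. Part (a) uses constant $\tau$. Part (b) lets $\tau$ grow slowly and applies Borel–Cantelli (Appendix E). □

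The two sides of (3) match whenever $b=O(\log n)$. This includes every inverse-polynomial accuracy $n^{-\gamma}$. At such accuracy the token-by-token state of Theorem 1 is also optimal, so the memory carried between tokens has order

$$(\log n)^{r+1}/(\log\log n)^r .$$

Within Assumption 2, depth, residual width, head count, and vocabulary size affect only the constants. The same is true of bounded interventions, since the upper bound allows them and the lower bound uses none.

### 5.2 State dimension and head width

Prompts of bounded length form a finite set, so continuity alone cannot constrain an encoder. Fix $\chi>0$. Call an encoding into $[-1,1]^k$ *stable* if, for each prompt length and continuation, the reader is $2^{\chi b}$-Lipschitz on the codes in the maximum norm.

**Corollary 7 (Dimension and head width).**

*(a) In the sense of Theorem 6(a), for $n\ge2^b$, the minimum dimension of a stable encoding with error $2^{-b}$ is $\Theta((b/\log b)^r)$.*

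*(b) For almost every $\theta$,*

$$\lim_{b\to\infty}\frac{\log\mathsf B_\theta(2^b,b)}{\log b}=r+1 .$$

*Consequently, no decoder of Section 2.1 with smaller head width computes $y_\theta$ on all texts, whatever its weights and other dimensions.*

*Proof.* Divide $[-1,1]^k$ into cells of side at most $2^{-(\chi+1)b}$. Replacing each code by a representative code from its cell gives $\mathsf B_\theta(n,b-1)=O(kb)$, hence the lower bound in (a). Appendix A gives the upper bound. For (b), combine Theorems 1 and 6(b), and apply Theorem 1 to the narrower decoder. □

## 6 SHORT CONTEXTS

Theorem 6 uses prompts whose length is exponential in the precision. A different transfer applies at all lengths.

**Theorem 8 (Memory at every length).** *Put $K_*=\min\{n^{1/(r+1)},\,b/(\log b)^2\}$. For almost every $\theta$ and all sufficiently large $n$ and $b$,*

$$c_\theta\,\frac{K_*^{\,r-1}}{(\log K_*)^2}\ \le\ \mathsf B_\theta(n,b)\ \le\ C_\theta\min\Big\{n,\ \frac{b^{r+1}}{(\log b)^r}\Big\}.$$

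*Proof sketch.* The hard decoder separates $2^{m/2}$ prompts of length $n_K$. Its outputs can be interpolated from those of $O(K\log K)$ decoders on any segment starting at $\theta_*$. Small states for those decoders would combine into an impossibly small state for $\theta_*$ (Appendix F). □

For $r=128$, a precision of $n^{1/129}(\log n)^2$ bits forces order $n^{127/129}/(\log n)^2$ bits of state. Storing the whole prompt costs $O(n)$.

## 7 SCOPE, LIMITATIONS, AND CONCLUSION

For typical weights, head width determines how a Transformer's memory requirement on text grows with precision. At inverse-polynomial accuracy, additive Taylor moments are optimal up to constants among all encodings.

The results are asymptotic for a fixed architecture. We have not optimized the constants, and we certify no individual checkpoint. Hard prompts are worst-case token strings and need not resemble natural language. The reader must report a probability ratio, so schemes that only produce samples are not covered. Nonanalytic activations and sliding windows are also excluded.

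Two gaps remain. The almost-everywhere bound loses a power of $\log\log b$. When $b$ is much larger than $\log n$, Theorem 8 leaves a factor $K_*^2$, up to logarithms.

## AI USE AND REPRODUCIBILITY STATEMENT

This paper, including its proofs, was produced by an AI system and has not been independently verified. It reports no experiments. Appendices A–F contain the complete arguments.

## A PROOF OF THE UPPER BOUND

Normalized vectors are bounded whatever the residual. Hence all queries, keys, and values are bounded, including those of an approximate execution. For a cache with $t$ entries, $Z(q)/t\ge c$ and

$$\frac{(Z(q),N(q))}{t}=\sum_\alpha\frac{q^\alpha}{\alpha!}\frac{S_\alpha}{t}.$$

Truncation at degree $K$ changes this by at most $C^{K+1}/(K+1)!$. An error $\varepsilon$ in each coordinate of each $S_\alpha/t$ adds at most $e^{\|q\|_1}\varepsilon$ per coordinate. Take $\varepsilon=2^{-b}/C_0$ with $C_0$ large, and choose $K=O(b/\log b)$ so that the truncation error is at most $\varepsilon$. Each approximate read is then within $C\varepsilon$ of exact attention over the same entries.

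Exact attention is Lipschitz in the maximum error of its query and entries, uniformly in $t$. Normalizations, feed-forward branches, and the listed controls are Lipschitz on the relevant bounded sets. If $e_\ell$ is the largest residual error over all positions after sublayer $\ell$, then $e_{\ell+1}\le C(e_\ell+\varepsilon)$ and $e_0=0$. The final error is at most $C\varepsilon\le2^{-b}$.

To encode a prompt $\mathbf s$, round each $S_\alpha/|\mathbf s|$ to multiples of $\varepsilon$. These numbers have modulus at most $C^K$, so each takes $O(b)$ bits. The reader treats continuation entries exactly. For token-by-token execution, round each summand of (1) instead, and store the sums as integers of $O(b+\log n)$ bits.

Finally, the unrounded numbers $S_\alpha/(C^K|\mathbf s|)$ lie in $[-1,1]$. The same error recursion makes the reader $2^{O(K)}$-Lipschitz on these codes. Since $K=o(b)$, this encoding is stable for large $b$. □

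## B PROOF OF THE MIXED-TEXT LEMMA

At real points $(\theta^0,\mathbf p^0)$, attention outputs are convex combinations of bounded values. All residuals are therefore uniformly bounded. The masses read at position $t$ sum to $t$, so $Z/t\ge c$.

**Part (a).** We show by induction over sublayers that, for small $\rho$, each complex residual is holomorphic and within $C\rho$ of its real counterpart, uniformly in $(t,a)$.

In a normalization, interpret the squared norm as $x^{\mathsf T}Px$. The radicand has real part at least $\epsilon/2$, so its principal square root is holomorphic and bounded away from zero. The activation is holomorphic, with bounded derivative, on a complex neighborhood of the compact interval containing its real arguments.

In attention, $Z/t$ and $N/t$ are averages of $t$ terms, each of which changes by at most $C\rho$. Here we use that every $R_t$ has norm one. Thus $|Z/t|\ge c/2$, and $N/Z$ changes by at most $C\rho$. There are finitely many sublayers, so one $\rho$ serves all of them.

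**Part (b).** Let $X_{t,a}$ be the residuals for the sampled point masses, and put $\Delta_t=\max_a\|X_{t,a}-x_{t,a}\|$. We show by induction that $\mathbb E\Delta_t\le Ct^{-1/2}$ after every sublayer. Positionwise operations preserve this bound.

In the sampled $Z/t$ and $N/t$, replace every $X$ by the corresponding $x$. The expected cost is at most

$$C\Big(\mathbb E\Delta_t+\frac1t\sum_{t'<t}\mathbb E\Delta_{t'}\Big)\le Ct^{-1/2}.$$

For each fixed $a$, the results are averages of independent bounded terms, whose expectations are the mixed-text values of $Z/t$ and $N/t$. Their expected deviation is at most $Ct^{-1/2}$. Summing over the finitely many $a$ and using the lower bound on both denominators completes the induction. □

## C THREE AUXILIARY LEMMAS

These are versions of classical facts, proved here in the forms we need. Let $U\subset\mathbb C$ be a bounded convex open set containing $[0,1]$. Let $\psi$ map $U$ conformally onto the unit disk, with $\psi(0)=0$. On each compact subset of $U$, the map $\psi$ is bi-Lipschitz and $|\psi|\le\varrho$ for some $\varrho<1$. Constants in Lemmas 9 and 10 depend only on the sets involved.

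**Lemma 9 (Small values).** *Let $X\subset U$ be compact. Suppose $f$ is holomorphic on $U$, $|f|\le1$, and $|f(\zeta_0)|\ge e^{-S}$ for some $\zeta_0\in X$ and $S>0$. Then $\{\zeta\in[0,1]:|f(\zeta)|<e^{-\tau S}\}$ has measure at most $Ce^{-c\tau}$.*

*Proof.* Let $a_i$ be the zeros of $F=f\circ\psi^{-1}$. Factoring out their Blaschke product gives $-\ln|F|=H+\sum_iG(\cdot,a_i)$, where $H\ge0$ is harmonic and

$$G(z,a)=\tfrac12\ln\Big(1+\frac{(1-|z|^2)(1-|a|^2)}{|z-a|^2}\Big).$$

Choose $\varrho$ for $X\cup[0,1]$. For $|z|\le\varrho$, this formula gives

$$c(1-|a|)\le G(z,a)\le C(1-|a|)\big(1+\ln^+|z-a|^{-1}\big).$$

Put $\omega_i=G(\psi(\zeta_0),a_i)/S$. Then $\sum_i\omega_i\le1$ and $H(\psi(\zeta_0))\le S$. With Harnack's inequality, we obtain on $[0,1]$

$$-\ln|f(\zeta)|\le CS\,(1+\Phi(\zeta)),\qquad \Phi(\zeta)=\sum_i\omega_i\ln^+|\psi(\zeta)-a_i|^{-1}.$$

Since $\psi$ is bi-Lipschitz on $[0,1]$, we have $\int_0^1|\psi(\zeta)-a|^{-1/2}d\zeta\le C$ uniformly in $a$. Convexity gives $\int_0^1e^{\Phi/2}\le C$. Markov's inequality finishes the proof. □

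**Lemma 10 (Interpolation).** *Let $E\subset(0,1]$ have measure greater than $\mu>0$, and let $\ell\ge1$. There are $\zeta_1,\dots,\zeta_\ell\in E$ and $c_i\in\mathbb C$, with $\sum_i|c_i|\le(C/\mu)^\ell$, such that every bounded holomorphic $g$ on $U$ satisfies*

$$\Big|g(0)-\sum_ic_ig(\zeta_i)\Big|\le\varrho^\ell\sup_U|g| .$$

*Proof.* Choose points of $E$ greedily at mutual distance at least $\mu/(2\ell)$, and sort them. Put $z_i=\psi(\zeta_i)$ and $Q(z)=\prod_i(z-z_i)/(1-\bar z_iz)$. Integrate $g(\psi^{-1}(z))/(zQ(z))$ over circles with radius tending to one. Since $|Q(0)|\le\varrho^\ell$, the residue theorem gives the stated inequality with $c_i=-Q(0)/(z_iQ'(z_i))$. The coefficient bound follows from $|Q(0)/z_i|\le1$ and

$$|Q'(z_i)|\ge\prod_{j\ne i}\frac{|z_i-z_j|}2\ge\Big(\frac{c\mu}{\ell}\Big)^{\ell-1}(i-1)!\,(\ell-i)!\ge\Big(\frac{c\mu}{2e}\Big)^{\ell-1}.\qquad\square$$

**Lemma 11 (A well-conditioned minor).** *Suppose an $m\times m$ matrix has entries of modulus at most $C_0\ge1$ and determinant of modulus at least $e^{-mS}$, where $S\ge0$. Then it has a square submatrix $J$ of order $k\ge m/2$ with $\|J^{-1}\|_{\infty\to\infty}\le C_0m^2e^{2S}$.*

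*Proof.* Let $D_k>0$ be the largest modulus of a minor of order $k$, with $D_0=1$. For $k_0=\lfloor m/2\rfloor$,

$$\prod_{k>k_0}\frac{D_k}{D_{k-1}}=\frac{D_m}{D_{k_0}}\ge e^{-mS}(C_0m)^{-k_0}.$$

One factor is therefore at least $e^{-2S}/(C_0m)$. For that $k$, take $J$ attaining $D_k$. By Cramer's rule, the entries of $J^{-1}$ have modulus at most $D_{k-1}/D_k$. □

## D CONSTRUCTION OF THE HARD DECODER

### D.1 Prompts and continuations

Choose $2r$ further tokens $\uparrow_i,\downarrow_i$, and put $\Lambda=\lfloor n/n_K\rfloor$. For $\gamma\in\mathcal A_K$, let $\mathbf u_\gamma$ consist of $\Lambda\gamma_i$ copies of $\uparrow_i$ for each $i$, padded with $\circ$ to length $K\Lambda$. Define $\mathbf d_\gamma$ likewise with $\downarrow_i$. The prompt is

$$\mathbf p(u)=\circ\cdots\circ\ \ \mathbf u_{\gamma^{(1)}}I_1\mathbf d_{\gamma^{(1)}}\ \cdots\ \mathbf u_{\gamma^{(m)}}I_m\mathbf d_{\gamma^{(m)}},$$

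padded on the left to length $n$. Each block $I_j$ has $\Lambda$ positions. Position $t\in I_j$ gives mass $\frac12+\varsigma_tu_j$ to $\bullet$ and the rest to $\circ$. We choose $\gamma^{(j)}\in\mathcal A_K$ and $\varsigma_t=\pm1$ below. The locations of the blocks do not depend on these choices.

The $m$ continuations are $\mathbf w_\gamma=\mathbf u_\gamma\circ$, for $\gamma\in\mathcal A_K$. All end at position $T=n+K\Lambda+1\le2n$.

Let $z_t\in\mathbb R^r$ have $i$th coordinate equal to the number of $\uparrow_i$ minus the number of $\downarrow_i$ in the first $t$ positions, divided by $t$. Then $\|z_t\|_2\le1$, and

$$z_t=\frac\Lambda t\gamma^{(j)}\quad(t\in I_j),\qquad z_T=\frac\Lambda T\gamma\quad\text{after }\mathbf w_\gamma .$$

The factors $\Lambda/t$ and $\Lambda/T$ lie in $[1/(4n_K),1]\subset[K^{-C},1]$.

### D.2 Weights

Take orthonormal $e_0,\dots,e_r\in\operatorname{ran}P$, and put $V=(e_1\ \cdots\ e_r)$. Embed $\uparrow_i,\downarrow_i,\bullet,\circ$ as $e_i,-e_i,e_0,-e_0$, and all other tokens as zero. Use the same vectors for the unembedding. Gains are one, and biases and offsets are zero. Write $\sigma_\ell^2=1/d+\epsilon_\ell$ for the normalization preceding attention layer $\ell$. For $\lambda\in[0,1]$, activate two heads.

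- In layer one, take $W_Q=W_K=0$, $W_V=\sigma_1V^{\mathsf T}$, and output matrix $\lambda V$.
- In layer two, take $W_Q=W_K=\sigma_2V^{\mathsf T}$. The first value coordinate is read by $\sigma_2e_0^{\mathsf T}$ and written along $e_0$.

All other matrix entries are zero. These weights form a segment independent of $K$ and $n$. We require $\mathcal W$ to contain this segment in its interior.

Layer one adds $\lambda Vz_t$ to the residual. In layer two, a token $\bullet$ or $\circ$ at position $t$ then has query and key $\lambda\nu_tR_tz_t$ and value $\pm\nu_t$, where

$$\nu_t=\Big(1+\frac{\lambda^2\|z_t\|_2^2}{1+d\epsilon_2}\Big)^{-1/2}.$$

The two tokens have the same key, so the final denominator $Z_\gamma\le Cn$ does not depend on $u$. The final head output $h_\gamma\in[-1,1]$ satisfies

$$h_\gamma(u)=h_\gamma(0)+\frac{2\Lambda}{Z_\gamma}(Au)_\gamma,\qquad A_{\gamma j}=\frac1\Lambda\sum_{t\in I_j}\varsigma_t\nu_t\exp\big(\lambda^2\nu_T\nu_t(R_Tz_T)^{\mathsf T}R_tz_t\big).$$

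The observed log ratio is

$$\frac{2(h_\gamma-1)}{\sqrt{\big(\lambda^2\|z_T\|_2^2+(h_\gamma-1)^2\big)/d+\epsilon_f}},$$

where $\epsilon_f$ is the final stabilizer. Its derivative in $h_\gamma$ is at least $c$. Since $\Lambda/Z_\gamma\ge K^{-C}$, this proves all of (2) except the determinant bound.

### D.3 The determinant

Expand the exponential as $\sum_\alpha q^\alpha\kappa^\alpha/\alpha!$, and apply Cauchy–Binet to the resulting power series in $\lambda$. The term indexed by $\alpha$ carries the factor $\lambda^{2|\alpha|}$. Among sets of $m$ multi-indices, $\mathcal A_K$ uniquely minimizes the total degree. Call this minimum $N_0$, so that $N_0\le mK$. Then

$$\det A=\lambda^{2N_0}\,\frac{\det F\,\det G}{\prod_{\alpha\in\mathcal A_K}\alpha!}+O(\lambda^{2N_0+1}), \tag{4}$$

where, for $\alpha\in\mathcal A_K$,

$$F_{\gamma\alpha}=\Big(\frac\Lambda TR_T\gamma\Big)^\alpha,\qquad G_{\alpha j}=\frac1\Lambda\sum_{t\in I_j}\varsigma_t\Big(\frac\Lambda tR_t\gamma^{(j)}\Big)^\alpha .$$

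Let $f$ be a real polynomial of degree at most $K$ whose coefficient vector has Euclidean norm one. For orthogonal $R$ and $s\in[K^{-C},1]$, we claim

$$\max_{\gamma\in\mathcal A_K}|f(sR\gamma)|\ge K^{-CK}. \tag{5}$$

Put $g(z)=f(sRz)$, and let $\|\cdot\|_1$ denote the sum of absolute coefficients. Newton's formula reads $g(z)=\sum_{\alpha\in\mathcal A_K}\Delta^\alpha g(0)\binom z\alpha$. Here $\|\binom z\alpha\|_1=1$ and $|\Delta^\alpha g(0)|\le2^K\max_{\mathcal A_K}|g|$. Substituting $z=R^{\mathsf T}x/s$ gives

$$1\le\|f\|_1\le(\sqrt r/s)^K\|g\|_1\le(\sqrt r/s)^K\,m\,2^K\max_{\mathcal A_K}|g| ,$$

which proves (5). In particular, every singular value of $F$ is at least $K^{-CK}$.

Choose the columns of $G$ in order. Given the first $j-1$, take a unit coefficient vector $f$ orthogonal to them. Apply (5) at each $t\in I_j$ and average over $\gamma$. This yields $\gamma^{(j)}$ with

$$\frac1\Lambda\sum_{t\in I_j}\Big|f\Big(\frac\Lambda tR_t\gamma^{(j)}\Big)\Big|\ge K^{-CK}/m .$$

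Let the $\varsigma_t$ be the signs of these values. Column $j$ is then at distance at least $K^{-CK}/m$ from the span of its predecessors. Since $m\le K^C$ and $\alpha!\le K^K$, the leading coefficient in (4) has modulus at least $K^{-CmK}$.

On $U=\{\lambda\in\mathbb C:\operatorname{dist}(\lambda,[0,1])<\frac12\}$, each radicand in $\nu_t$ has real part at least $\frac34$. The entries of $A$ are holomorphic and bounded there, so $|\det A|\le(Cm)^m$. Cauchy's estimate and (4) give a point with $|\lambda|=\frac14$ at which $|\det A|\ge K^{-CmK}$. Apply Lemma 9 to $\det A/(Cm)^m$ with a large constant $\tau$. It gives a real $\lambda\in[0,1]$ with $|\det A|\ge K^{-CmK}$. The corresponding weights are $\theta_*$. □

## E PROOF OF THE MEMORY LAW

For $\theta_1\in\partial\mathcal W$, define the *chord* $\theta_\zeta=\theta_*+\zeta(\theta_1-\theta_*)$, $0\le\zeta\le1$. By Lemma 3(a), outputs along every chord extend to bounded holomorphic functions on

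$$U=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[0,1])<\rho/\operatorname{diam}\mathcal W\}.$$

We use the following consequence of polar coordinates about $\theta_*$. If a Borel set meets every chord in a parameter set of measure at most $\mu$, then its relative volume in $\mathcal W$ is at most $\mu\dim\mathcal W$.

*Proof of Theorem 5.* Put $J_\theta=D_uY_\theta(0)$. By Lemma 3(a) and Cauchy's estimate, its entries along each chord are holomorphic and bounded on $U$. Equation (2) gives $|\det J_{\theta_*}|\ge K^{-CmK}$. Apply Lemma 9 to $\det J_{\theta_\zeta}/(Cm)^m$ on every chord. Outside a set of relative volume $Ce^{-c\tau}$,

$$|\det J_\theta|\ge K^{-C\tau mK}.$$

Fix such a $\theta$. Lemma 11 gives a submatrix $J$ of order $k\ge m/2$ with $\|J^{-1}\|_{\infty\to\infty}\le H$, where $H=K^{C\tau K}$. Keep the corresponding inputs and outputs of $Y_\theta$, and set the other inputs to zero. Call the resulting map $\Psi$.

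In maximum norms, $\Psi$ is holomorphic and bounded by $C$ for $\|u\|<\rho$. Apply Cauchy's estimate to $(s,s')\mapsto\Psi(u+sv+s'v')$ for unit $v,v'$. It gives $\|D^2\Psi(u)\|\le C_2$ for $\|u\|\le\rho/2$, with $C_2$ independent of $k$. We may take $C_2\ge1/\rho$.

Put $\rho_0=1/(2C_2H)$. For real $v$ with $\|v\|\le\rho_0/(2H)$, the map

$$u\longmapsto u-J^{-1}\big(\Psi(u)-\Psi(0)-v\big)$$

is a $\frac12$-contraction on the real ball $\|u\|\le\rho_0$, and it moves zero by at most $\rho_0/2$. It therefore has a fixed point. Thus the image of $\Psi$ contains a cube of side $\rho_0/H\ge K^{-C\tau K}$.

Given $\eta=\Psi(u)$ in this cube, sample a prompt from the corresponding mixed prompt. By Lemma 3(b), the expected sum of its $k$ output errors is at most $Cm/\sqrt n$. Some sample meets this bound. □

*Proof of Theorem 6.* Set $b_0=\lceil C_1\tau K\log K\rceil$, and apply Theorem 5 with prompt length $2^{5b_0}$. For a large constant $C_1$, this length is at least $n_K$ and $b_0\ge9$. Moreover, the cube has side at least $2^{-b_0}$, and the error is at most $2^{-2b_0}$.

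Place in the cube a product grid with $2^{b_0-3}$ levels per coordinate and spacing $8\cdot2^{-2b_0}$. Assign a prompt to each grid point, and let $\eta$ be uniform on the grid. An answer of accuracy $2^{-2b_0}$ to $\mathbf w_i$ lies within $2\cdot2^{-2b_0}$ of $\eta_i$, so it determines $\eta_i$.

By Fano's inequality, the entropy of $\eta_i$ given the code and the coins is at most $1+(b_0-3)/3$. The coordinates are independent of each other and of the coins. Hence

$$\mathsf B_\theta(2^{6b_0},2b_0)\ge k\Big(\tfrac23(b_0-3)-1\Big)\ge\frac{mb_0}{6}\ge cK^rb_0 \tag{6}$$

outside a set of relative volume $Ce^{-c\tau}$.

For (a), choose $\mathcal W$ of probability at least $1-\delta/2$. By absolute continuity, a large constant $\tau$ makes the exceptional set have probability at most $\delta/2$, uniformly in $K$. Take the largest $K$ with $6b_0\le\bar b$. Then $b_0\ge c\bar b$ and $K\ge c\bar b/\log\bar b$. Monotonicity, (6), and Theorem 1 give (3).

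For (b), take $K=2^j$ and $\tau=C_3\log j$, with $C_3$ large enough that the exceptional volumes are summable. By Borel–Cantelli, almost every $\theta\in\mathcal W$ satisfies (6) for all large $j$. Consecutive values of $b_0$ have bounded ratio. The largest $j$ with $6b_0\le\bar b$ therefore has $b_0\ge c\bar b$ and $K\ge c\bar b/(\log\bar b\,\log\log\bar b)$. Exhausting weight space by countably many balls completes the proof. □

## F PROOF OF THE BOUND AT EVERY LENGTH

The upper bound in Theorem 8 follows from Theorem 1 and from storing the prompt.

We first check that $\mathsf B_\theta(n,b)$ is Borel in $\theta$. There are finitely many pairs $(\mathbf s,\mathbf w)$. For each set $\Sigma$ of pairs, the weights admitting a deterministic $B$-bit scheme accurate on $\Sigma$ form a closed set. Indeed, there are finitely many encoders, and each is feasible exactly when the outputs it fails to distinguish differ by at most $2^{1-b}$. Whether a randomized scheme exists depends only on which sets $\Sigma$ are feasible.

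Use Proposition 4 with length $n_K$ and $K$ large. Lemma 11 gives a submatrix of $A$ of order $k\ge m/2$ with inverse norm at most $K^{CK}$. Let $u_j=\pm\frac12$ on its columns and $u_j=\frac12$ elsewhere. This produces $2^k$ ordinary prompts. By (2), any two of them have outputs at $\theta_*$ differing by at least $2^{-b_0}$ on some continuation, where $b_0=\lceil CK\log K\rceil$.

Fix $\mu\in(0,1)$. With the constants of Lemmas 3 and 10, choose integers $\ell=O(b_0)$ and $b_K=O(b_0\log(2/\mu))$ such that

$$C\varrho^\ell\le2^{-b_0}/8,\qquad (C/\mu)^\ell\,2^{-b_K}\le2^{-b_0}/8 .$$

Suppose that, on some chord, $\mathsf B_{\theta_\zeta}(2n_K,b_K)\le B$ for a set of $\zeta$ of measure greater than $\mu$. Lemma 10 selects $\ell$ points from this set. Encode the prompt with $R=O(\log(m\ell))=O(\log K)$ independent copies of the scheme at each point.

For each point and continuation, take the median answer. By Hoeffding's inequality and a union bound, all $m\ell$ medians have error at most $2^{-b_K}$ with probability at least $\frac23$. Lemma 10 then recovers all $m$ outputs at $\theta_*$ within $2^{-b_0}/4$, which identifies the prompt.

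Some fixed choice of coins succeeds on at least two thirds of the $2^k$ prompts. Hence $\ell RB\ge k-1$, so $B\ge cK^{r-1}/(\log K)^2$. Taking the contrapositive on every chord, and decreasing $c$, we obtain

$$\mathsf B_\theta(2n_K,b_K)\ge c\,K^{r-1}/(\log K)^2 \tag{7}$$

outside a set of relative volume $C\mu$.

Take $K=2^j$ and $\mu=j^{-2}$. Then $n_K=O(K^{r+1})$ and $b_K=O(K\log K\log\log K)$. By Borel–Cantelli, (7) holds for almost every $\theta\in\mathcal W$ and all large $j$. Given large $n$ and $b$, the largest dyadic $K$ with $2n_K\le n$ and $b_K\le b$ is at least $cK_*$. Monotonicity and exhaustion by balls finish the proof. □
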